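# The Critical Width for Gradient Descent on Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) is known to train both layers of a two-layer Kolmogorov–Arnold network (KAN) at width $\log^6 T/\gamma^6$, where $T$ is the number of iterations and $\gamma$ is the neural tangent kernel (NTK) margin. We determine the width that is needed in the worst case. For the logistic loss and $n$ samples it is
$$\log^2 n/\gamma^4,$$
up to factors logarithmic in the width itself. Above this width the training loss tends to zero, with no condition linking the width to $T$. Below it there are problems with NTK margin $\gamma$ on which GD never fits the data. The factor $\log^2 n$ is necessary even for a fixed B-spline basis with tanh activation. At the critical width GD has population risk $O(\log n/(\gamma^2 n))$, which is minimax optimal up to logarithms. The same analysis covers differentially private GD.

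## 1 Introduction

KANs [5] place learnable univariate functions on the edges of a network. Wang, Zhou, Liznerski and Kloft [1] showed that polylogarithmic width suffices for GD to optimize and generalize on two-layer KANs, provided the tangent features at initialization separate the data with margin $\gamma$. Their width is of order $\log^6T/\gamma^6$. A later paper [2] improves their population risk to $\widetilde O(1/(\gamma^2n))$ at the same width. Width $\widetilde O(\gamma^{-4})$ is known when the second layer is frozen [3, 4].

These conditions are only sufficient, and they grow with $T$. They leave open whether one fixed network can be trained to zero loss, and whether the width must grow with $n$ at all once the margin is given. We answer both questions.

- *Optimization.* Width $\log^2T/\gamma^4$ gives the rate of [1] with both layers trained. Width $\log^2n/\gamma^4$ gives convergence for all time (Theorem 4.3).
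- *Matching lower bounds.* Both exponents in $\log^2n/\gamma^4$ are optimal, jointly (Theorem 4.4). The factor $\log^2n$ is necessary for standard B-spline networks (Theorem 4.5). In both cases the failure is permanent.
- *Generalization.* At the critical width the population risk is $O(\log n/(\gamma^2n))$, and no learner improves on this by more than logarithmic factors (Theorem 4.6, Proposition 4.7).
- *Privacy.* As a by-product, the same width suffices for private GD (Theorem 4.8).

**Organization:** Section 2 defines the model. Section 3 summarizes the results and Section 4 states them. Sections 5–7 discuss implications, related work and limitations. Proofs are in the appendix.

## 2 Kolmogorov–Arnold Networks: A Primer

We use the model of [1]. Fix an activation $\sigma$ and basis functions $b_1,\dots,b_p$. For $x\in\mathbb R^d$ and $u\in\mathbb R$ put
$$z(x)=d^{-1/2}\big(b_k(x_i)\big)_{i\le d,\,k\le p}\in\mathbb R^{dp},\qquad \psi(u)=\big(b_k(\sigma(u))\big)_{k\le p}\in\mathbb R^p .$$
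A two-layer KAN of width $m$ has parameters $\Theta=(a,c)$, with $a_j\in\mathbb R^{dp}$ and $c_j\in\mathbb R^p$. It computes
$$f_\Theta(x)=\frac1{\sqrt m}\sum_{j=1}^m\big\langle c_j,\psi(\langle a_j,z(x)\rangle)\big\rangle .$$

Two features of this model matter below. It is linear in $c$, which keeps GD converging after it leaves the kernel regime. Splines have compact support, so a unit can stop responding to an input altogether.

## 3 Overview of Our Results

### 3.1 The Critical Width

**Theorem 3.1 (Informal version of Theorems 4.3 and 4.4).** *Suppose the data have NTK margin $\gamma$. If $m/\log m\gg\log^2n/\gamma^4$, then with high probability GD drives the training loss to zero. If $m\gg\gamma^{-2}$ and $m\log m\ll\log^2n/\gamma^4$, then on some instances the training loss stays at least $(\log2)/n$ forever, with high probability.*

### 3.2 Comparison to Prior Work

The table takes $T$ polynomial in $n$ and a constant failure probability, and omits factors of $\log m$.

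| Work | Trained layers | Width | Population risk |
|---|---|---|---|
| [1] | both | $\log^6n/\gamma^6$ | $\log^4n/(\gamma^4n)$ |
| [2] | both | $\max\{d,\log^6n/\gamma^6\}$ | $\log^2n/(\gamma^2n)$ |
| [3] | first | $\widetilde O(\gamma^{-4})$ | $\widetilde O(1/(\gamma^2n))$ |
| [4] (perceptrons) | first | $\log^4n/\gamma^4$ | $\log^2n/(\gamma^2n)$ |
| This paper | both | $\log^2n/\gamma^4$, **also necessary** | $\log n/(\gamma^2n)$ |

In [1], polylogarithmic width is called necessary under privacy because the utility bound there applies only within a range of widths. Our lower bounds concern the iterates themselves, and they hold without privacy.

## 4 Preliminaries and Main Results

### 4.1 Preliminaries

Let $S=\{(x_i,y_i)\}_{i=1}^n$ with $n\ge2$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. For $\ell(u)=\log(1+e^{-u})$ define
$$L_S(\Theta)=\frac1n\sum_i\ell(y_if_\Theta(x_i)),\qquad L(\Theta)=\mathbb E_{(x,y)\sim P}\,\ell(yf_\Theta(x)).$$
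GD starts from $\Theta_0\sim\mathcal N(0,I)$ and iterates $\Theta_{t+1}=\Theta_t-\eta\nabla L_S(\Theta_t)$. We work under the assumptions of [1, 2].

**Assumption 4.1.** The functions $\sigma$ and $b_k$ are $C^2$. The activation and its first two derivatives are bounded on $\mathbb R$. Each $b_k$ and its first two derivatives are bounded on an interval containing $[-1,1]$ and the range of $\sigma$.

**Assumption 4.2 (NTK separability).** For some $\gamma\in(0,1]$ and some unit vector $V$, we have $y_i\langle\nabla f_{\Theta_0}(x_i),V\rangle\ge\gamma$ for all $i$.

Assumption 4.1 is always in force. It provides $B\ge1$ such that, for all $u$ and all $\|x\|\le1$,
$$\|\psi(u)\|,\ \|\psi'(u)\|,\ \|\psi''(u)\|,\ \|z(x)\|\le B,\qquad \|z(x)-z(0)\|\le B/\sqrt d .$$
Unless stated otherwise, constants $C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $B$ and $p$. In a hypothesis, $\gtrsim$ requires a sufficiently large constant. For $\delta\in(0,1/2]$ set
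$$G=5B^2\sqrt p,\qquad \Lambda_T=\log(e+\gamma^2\eta T)+\sqrt{\log(1/\delta)} .$$
In the upper bounds, the event of probability $1-\delta$ does not depend on the data. On that event the conclusion holds whenever Assumption 4.2 does.

### 4.2 Optimization Guarantees of GD

**Theorem 4.3 (Optimization under NTK separability).** *Suppose Assumption 4.2 holds and $\eta\le G^{-2}$. The following hold with probability at least $1-\delta$ over the initialization.*

*(a) If $m\gtrsim\log(m/\delta)\,\Lambda_T^2/\gamma^4$, then*
$$L_S(\Theta_T)\lesssim\frac{\Lambda_T^2}{\gamma^2\eta T}.$$

*(b) If $m\gtrsim\log(m/\delta)\big(\log^2n+\log(1/\delta)\big)/\gamma^4$, then for all $T\ge1$ simultaneously,*
$$L_S(\Theta_T)\lesssim\frac{\Lambda_T^2}{\gamma^2\eta T}+\frac{\log(m/\delta)}{\gamma^4\eta T}.$$

*Remark (Key proof idea).* The analyses in [1, 2, 4] keep the linearization error of the network below a constant. We let it be a constant fraction of the target margin $\Lambda_T$. Following Ji and Telgarsky [6], we compare with the tangent plane at the current iterate and bound the summed loss derivatives by a perceptron argument. That sum is smaller than the summed loss bound by a factor $\Lambda_T$, and it controls the movement of each unit. For (b), the kernel argument is needed only until every example is fitted. After that, linearity in $c$ supports a normalized-margin argument in the style of Lyu and Li [7].

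### 4.3 Lower Bounds on the Width

Fix two inputs $x_+,x_-$ and $\alpha\in(0,10^{-6}]$. An *$\alpha$-sample* consists of copies of $(x_+,+1)$ and $(x_-,-1)$, the latter forming a fraction at most $\alpha$. We say that GD is *trapped* if there is a finite $t_*$ such that
$$f_{\Theta_t}(x_+)\le\tfrac12\log(1/\alpha)\quad(t<t_*),\qquad f_{\Theta_t}(x_-)=0\quad(t\ge t_*).$$
Before $t_*$ the loss at $x_+$ is at least $\sqrt\alpha/2$. From $t_*$ on the loss at $x_-$ is $\log2$. So a risk with weight $\alpha'\le\alpha$ on $x_-$ and $1-\alpha'$ on $x_+$ is at least $\alpha'\log2$ **at every iteration**.

**Theorem 4.4 (The critical width is necessary).** *There is an absolute constant $C$ with the following property. For every $\gamma\le1/C$ there are inputs $x_\pm$ and a KAN with $d=1$ and two cubic spline basis functions, satisfying Assumption 4.1 with absolute bounds, such that if*
$$m\ge\frac C{\gamma^2}\qquad\text{and}\qquad m\log m\le\frac{\log^2(1/\alpha)}{C\gamma^4},$$
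*then with probability at least $1-C/m$:*

1. *the pair $(x_+,+1),(x_-,-1)$ satisfies Assumption 4.2 with margin $\gamma$;*
2. *GD is trapped on every $\alpha$-sample, for every $\eta\in(0,1]$.*

The knot spacing in this construction shrinks with $\gamma$. The dependence on $\alpha$ needs no such tuning.

**Theorem 4.5 (Standard B-splines).** *Let $d=1$ and $\sigma=\tanh$. Let $b_1,\dots,b_p$ be the B-splines of some degree at least three on simple knots in $(-1,1)$, and suppose $\sum_kb_k(0)b_k'(0)\ne0$. There is a constant $C$, depending only on the basis, with the following property. If $m\ge C$ and $m\log m\le\log^2(1/\alpha)/C$, then there are deterministic inputs $x_\pm$ for which conclusions 1 and 2 hold with $\gamma=1/C$, with probability at least $1-C/m$.*

The function $\sum_kb_k^2$ is a nonconstant polynomial on each knot interval. So among the translates of a grid that surround $0$, the condition at $0$ excludes only finitely many.

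*Discussion of Results.* Three choices of $\alpha$ show that our width conditions for GD are sharp up to factors of $\log m$.

- With one negative example and $\alpha=1/n$, the training loss never falls below $(\log2)/n$. This matches Theorem 4.3(b).
- Taking also $n\asymp(\gamma^2\eta T)^{1/2}$ gives loss $\gtrsim(\gamma^2\eta T)^{-1/2}$ below width $\log^2(\gamma^2\eta T)/\gamma^4$. This matches Theorem 4.3(a).
- Let $P$ give mass $\alpha/2$ to $x_-$, with $\alpha=(\gamma^2n)^{-1/2}$. By Markov's inequality, $S$ is an $\alpha$-sample with probability at least $1/2$. Below width $\log^2(\gamma^2n)/\gamma^4$, the expected risk is therefore $\gtrsim(\gamma^2n)^{-1/2}$ for every $T$. This matches the width in the next theorem.

### 4.4 Generalization Guarantees of GD

**Theorem 4.6 (Generalization under NTK separability).** *Suppose Assumption 4.2 holds for almost every $S\sim P^n$, where $V$ may depend on $S$. Let $\eta$ and $m$ be as in Theorem 4.3(a). With probability at least $1-\delta$ over the initialization,*
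$$\mathbb E_S\,L(\Theta_T)\lesssim\frac{\Lambda_T^2}{\gamma^2\eta T}+\frac{\Lambda_T}{\gamma^2n}.$$
*In particular, let $\Lambda=\log(e+\gamma^2n)+\sqrt{\log(1/\delta)}$ and $\eta T\asymp n\Lambda$. Then width $m\gtrsim\log(m/\delta)\Lambda^2/\gamma^4$ gives risk $O(\Lambda/(\gamma^2n))$.*

**Proposition 4.7 (Minimax lower bound).** *Let $2\le N\le n$. There are a KAN satisfying Assumption 4.1 with absolute bounds, a margin $\gamma\asymp(N\log^3N)^{-1/2}$, and a finite family of distributions with the following properties. At any width $m\ge\gamma^{-4}$, with probability at least $0.99$, all of the distributions satisfy Assumption 4.2. Every learner has expected risk $\gtrsim1/(\gamma^2n\log^3(1/\gamma))$ on one of them.*

### 4.5 Differentially Private Gradient Descent

We replace the projections of [1] by gradient clipping [8]. With $\mathrm{clip}(g)=g\min\{1,G/\|g\|\}$, DP-GD is
$$\Theta_{t+1}=\Theta_t-\eta\Big(\frac1n\sum_i\mathrm{clip}\big(\nabla\ell(y_if_{\Theta_t}(x_i))\big)+\xi_t\Big).$$
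The $\xi_t\sim\mathcal N(0,\nu^2I)$ are independent, and $\nu^2=32G^2T\log(1/\delta)/(n\epsilon)^2$.

**Theorem 4.8 (Privacy and utility).** *For $\epsilon\in(0,1]$, DP-GD is $(\epsilon,\delta)$-differentially private. Suppose further that Assumption 4.2 holds for almost every $S$, that $\eta=G^{-2}$, and that $T=\lfloor\gamma n\epsilon/(C_1\log(n/\delta))\rfloor\ge1$ for a large constant $C_1$. If $m\gtrsim\log(mn/\delta)\log^2(n/\delta)/\gamma^4$, then with probability at least $1-\delta$ over the initialization and the noise,*
$$\frac1T\sum_{t<T}\mathbb E_S\,L(\Theta_t)\lesssim\frac{\log^3(n/\delta)}{\gamma^3n\epsilon}.$$

For comparison, [1] obtains $\sqrt d\,\log^6(n/\delta)/(\gamma^4n\epsilon)$, in expectation over the noise, at width $m\asymp\log^6(n/\delta)/\gamma^6$.

## 5 Practical Implications

The lower bounds describe how rare examples can be lost. An example of frequency $\alpha$ has little influence until the common examples reach margin about $\log(1/\alpha)$. In a narrow network, reaching that margin can move every unit out of the region where it responds to the rare example. A good margin at initialization does not prevent this. The width should therefore be chosen with the rarest relevant group in mind. By Theorem 4.3(b), longer training alone never calls for more width.

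## 6 Related Work

**Gradient methods for KANs.** Gao and Tan [9] treat regression at polynomial width. The closest results are [1–3]. The observation that each $c_j$ stays within unit distance of its initial value appears in [2]. Our stability proof uses the on-average framework of Lei and Ying [10], as do [1, 2, 4], but avoids their quasi-convexity step.

**Width of perceptrons.** For ReLU networks with a frozen outer layer, [6] reaches loss $\varepsilon$ at width about $\log^2(1/\varepsilon)/\gamma^8$. Telgarsky [11] obtains width of order $\gamma^{-2}$ for ReLU SGD, under a different scaling and an infinite-width margin condition. That paper also follows an initial phase of gradient flow by a margin argument. The width lower bounds in [6, 12] concern whether a separator exists. In our instances one exists at initialization, and training destroys it.

**Private training.** Dimension-free margin bounds are known for linear predictors [13]. Absorbing the noise into a shifted iterate is a standard device, used for KANs in [3].

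## 7 Conclusion and Limitations

Under Assumptions 4.1 and 4.2, the worst-case critical width for GD is $\log^2n/\gamma^4$, with a gap of $\log^2m$ between the two bounds. The exponent $4$ is optimal over architectures with fixed bounds in Assumption 4.1, and a particular fixed basis might allow a smaller one. Both width lower bounds use splines that vanish on part of the range of $\sigma$. We treat only the logistic loss, and we do not claim that the margin exponent in Theorem 4.8 is optimal.

# Appendix

## A Useful Lemmas

Write $q(u)=-\ell'(u)=1/(1+e^u)$. We use the elementary facts
$$q=1-e^{-\ell}\le\min\{1,\ell\},\qquad \ell(u)\le e^{-u},\qquad 0\le\ell''\le\min\{1/4,\ell\}.$$
With $u_j=\langle a_j,z(x)\rangle$, the gradient has blocks
$$\partial_{c_j}f=\psi(u_j)/\sqrt m,\qquad \partial_{a_j}f=\langle c_j,\psi'(u_j)\rangle\, z(x)/\sqrt m .$$
The Hessian is block diagonal over units. Hence
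$$\|\nabla f_\Theta(x)\|\le B^2\Big(1+\frac{\|c\|}{\sqrt m}\Big),\qquad\|\nabla^2f_\Theta(x)\|\le\frac{B^3(1+\max_j\|c_j\|)}{\sqrt m}.\tag{1}$$

For a large constant $C_0$, call a point $\Xi=(a,c)$ *regular* if
$$\|c\|\le3\sqrt{pm},\qquad\max_j\|c_j\|\le K:=C_0\sqrt{\log(m/\delta)},\qquad\sup_{\|x\|\le1}|f_\Xi(x)|\le F:=C_0\sqrt{\log(1/\delta)} .$$
Let $\mathcal W$ be the convex set of parameter vectors whose $c_j$-blocks all have norm at most $1$. If $\Xi$ is regular, then (1) gives
$$\|\nabla f_\Theta(x)\|\le G,\qquad\|\nabla^2f_\Theta(x)\|\le H:=\frac{B^3(K+2)}{\sqrt m}\qquad(\Theta\in\Xi+\mathcal W).\tag{2}$$

**Lemma A.1.** *If $m\gtrsim\log(1/\delta)$ and $\Xi\sim\mathcal N(0,v^2I)$ with $v\le2$, then $\Xi$ is regular with probability at least $1-\delta$.*

*Proof.* By Gaussian concentration and a union bound, the two bounds on $c$ and the bound $\|a\|\le3\sqrt{pdm}$ each fail with probability at most $\delta/4$.

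Condition on such an $a$. Then $f_\Xi$ is a centered Gaussian process with variance at most $4B^2$. Its increments are dominated in $L^2$ by those of
$$Y_x=2B\Big\langle m^{-1/2}\sum_jg_ja_j,\ z(x)-z(0)\Big\rangle,$$
where the $g_j$ are independent standard Gaussians. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_xf_\Xi(x)\le\mathbb E\sup_xY_x\le2B^2\|a\|/\sqrt{md}\le6B^2\sqrt p .$$
The Borell–TIS inequality for $\pm f_\Xi$ now gives the third bound, with failure probability at most $\delta/4$. ∎

## B Proofs for Optimization

The next lemma allows a moving base point so that it also covers DP-GD. For GD, take $\Xi_t=\Theta_0$.

**Lemma B.1.** *Let $\Xi_0,\dots,\Xi_T$ be regular, and let $V$ be a unit vector with $y_i\langle\nabla f_{\Xi_t}(x_i),V\rangle\ge\gamma$ for all $i,t$. For $\eta\le G^{-2}$ define*
$$W_0=0,\qquad\Theta_t=\Xi_t+W_t,\qquad W_{t+1}=W_t-\eta\nabla L_S(\Theta_t).$$
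*Write $L_t=L_S(\Theta_t)$ and $Q_t=\frac1n\sum_iq(y_if_{\Theta_t}(x_i))$. Suppose*
$$\max\{1,\,F+\log(\gamma^2\eta T)\}\le\Lambda\le\frac{\gamma^2}{36H}.$$
*Then $W_t\in\mathcal W$ for all $t\le T$, and*
$$\eta\sum_{t<T}L_t\le\frac{6\Lambda^2}{\gamma^2},\qquad\eta\sum_{t<T}Q_t\le\frac{8\Lambda}{\gamma^2}.$$

*Proof.* Put $R=2\Lambda/\gamma$, so that $HR\le\gamma/18$. Suppose inductively that $W_s\in\mathcal W$ and $\|W_s\|\le3R$ for all $s\le t$, where $t<T$.

Fix $s\le t$, and let $u_i=y_if_{\Theta_s}(x_i)$ and $g_i=y_i\nabla f_{\Theta_s}(x_i)$. By (2) and Taylor's theorem,
$$\langle g_i,V\rangle\ge\gamma-3HR\ge\tfrac34\gamma,\qquad u_i-\langle g_i,W_s\rangle\ge-F-\tfrac92HR^2\ge-F-\tfrac14\gamma R.\tag{3}$$
Thus $u_i+\langle g_i,RV-W_s\rangle\ge\Lambda-F$. Convexity of $\ell$ gives
$$\langle\nabla L_S(\Theta_s),W_s-RV\rangle\ge L_s-e^{F-\Lambda}\ge L_s-\frac1{\gamma^2\eta T}.$$
Also $\|\nabla L_S(\Theta_s)\|^2\le G^2Q_s^2\le G^2L_s$. Therefore
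$$\|W_{s+1}-RV\|^2\le\|W_s-RV\|^2-\eta L_s+\frac2{\gamma^2T}.$$
Summing over $s\le t$,
$$\|W_{t+1}-RV\|^2+\eta\sum_{s\le t}L_s\le R^2+\frac2{\gamma^2}\le\frac{6\Lambda^2}{\gamma^2}=\frac32R^2 .$$
In particular $\|W_{t+1}\|\le3R$. The first inequality in (3) now gives
$$\tfrac34\gamma\,\eta\sum_{s\le t}Q_s\le\langle W_{t+1},V\rangle\le3R,$$
so $\eta\sum_{s\le t}Q_s\le8\Lambda/\gamma^2$. Each $c_j$-block of $W_{t+1}$ has norm at most
$$\frac B{\sqrt m}\,\eta\sum_{s\le t}Q_s\le\frac{8H\Lambda}{\gamma^2}\le1 .$$
This closes the induction. ∎

**Proof of Theorem 4.3(a).** By Lemma A.1 we may assume that $\Theta_0$ is regular. Apply Lemma B.1 with $\Lambda=\max\{1,F+\log(\gamma^2\eta T)\}\lesssim\Lambda_T$. The width condition ensures $36H\Lambda\le\gamma^2$.

On the convex set $\Theta_0+\mathcal W$ we have $\|\nabla^2L_S\|\le G^2/4+H\le G^2$. So $L_t$ is nonincreasing for $t\le T$, and $L_T\le6\Lambda^2/(\gamma^2\eta T)$. ∎

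**Proof of Theorem 4.3(b).** Put
$$\Lambda_*=\frac{\gamma^2}{36H},\qquad T_*=\Big\lfloor \frac{e^{\Lambda_*-F}}{\gamma^2\eta}\Big\rfloor .$$
The width condition makes $\Lambda_*/(F+\log 2n)$ as large a constant as we wish. The proof of (a) covers every $T\le T_*$. It also gives
$$L_{T_*}\le\frac{6\Lambda_*^2}{\gamma^2\eta T_*}\le12\Lambda_*^2e^{F-\Lambda_*},\qquad\|c(T_*)\|\le4\sqrt{pm},\tag{4}$$
where $c(t)$ is the second layer of $\Theta_t$. Define
$$\mu_t=-\log(2nL_t),\qquad e_t=e^{-\mu_t/2},\qquad g_t=\|\nabla L_S(\Theta_t)\|,\qquad D=\frac{16\sqrt{pm}}{\Lambda_*}.$$
Then $D\lesssim\sqrt{\log(m/\delta)}/\gamma^2$. By (4), $\mu_{T_*}\ge\Lambda_*/2$ and $\|c(T_*)\|/\mu_{T_*}\le D/2$. We prove by induction that
$$\mu_t\ge\Lambda_*/2,\qquad\|c(t)\|\le D\mu_t\qquad(t\ge T_*).\tag{5}$$

*Descent.* Assume (5) up to time $t$. By (1), both $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $C\mu_t$ on the unit ball around $\Theta_t$. The step has length at most $C\mu_te^{-\mu_t}$. Since $\mu_t$ is large, the step stays in that ball and changes each output by at most $1$.

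As $|(\log\ell)'|\le1$, along the step we have $L_t/e\le L_S\le eL_t$ and $\|\nabla^2L_S\|\le C\mu_t^2e^{-\mu_t}\le e_t$. Hence, with $\Delta_t=\mu_{t+1}-\mu_t$,
$$L_{t+1}\le L_t-(1-e_t)\eta g_t^2,\qquad(1-e_t)\eta g_t^2/L_t\le\Delta_t\le1.\tag{6}$$

*Margin.* Every individual loss $\ell(u_i)$ is at most $nL_t=e^{-\mu_t}/2$. So $u_i\ge\mu_t$ and $q(u_i)\ge(1-e_t)\ell(u_i)$. Since $f$ is linear in $c$,
$$g_t\|c(t)\|\ge-\langle\partial_cL_S(\Theta_t),c(t)\rangle=\frac1n\sum_iq(u_i)u_i\ge(1-e_t)\mu_tL_t.\tag{7}$$
Combining (6) and (7),
$$\frac{\|c(t+1)\|}{\|c(t)\|}\le1+\frac{\eta g_t}{\|c(t)\|}\le1+(1+4e_t)\frac{\Delta_t}{\mu_t}\le\frac{\mu_{t+1}}{\mu_t}\exp(4e_t\Delta_t).$$
Because $0\le\Delta_s\le1$,
$$\sum_{s=T_*}^te_s\Delta_s\le\int_{\Lambda_*/2}^\infty e^{(1-\mu)/2}\,d\mu\le\frac{\log2}4 .$$
So $\|c\|/\mu$ has at most doubled since time $T_*$. This proves (5) at time $t+1$.

*Rate.* By (5) and (7), $g_t\ge L_t/(2D)$. Then (6) gives $1/L_{t+1}\ge1/L_t+\eta/(8D^2)$. Together with (4),
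$$L_T\le\frac{\max\{6\Lambda_*^2/\gamma^2,\ 8D^2\}}{\eta T}\qquad(T>T_*).$$
Finally, $T>T_*$ implies $\Lambda_*\le F+\log(\gamma^2\eta T)\lesssim\Lambda_T$. ∎

## C Proofs for the Width Lower Bounds

Let $\hat\alpha\le\alpha$ be the fraction of negative examples, and write $f_t=f_{\Theta_t}$. Define
$$s_t=\frac{\eta(1-\hat\alpha)q(f_t(x_+))}{\sqrt m},\qquad\rho_t=\frac{\hat\alpha\,q(-f_t(x_-))}{(1-\hat\alpha)q(f_t(x_+))}.$$
At time $t$, each unit takes a gradient ascent step of size $s_t$ on
$$\langle c_j,\psi(\langle a_j,z(x_+)\rangle)\rangle-\rho_t\langle c_j,\psi(\langle a_j,z(x_-)\rangle)\rangle .$$
Since $\eta\le1$,
$$s_t\le\frac1{\sqrt m},\qquad\text{and}\qquad s_t\le\frac1{\sqrt m\,f_t(x_+)}\ \text{ if }f_t(x_+)>0.\tag{8}$$
Moreover,
$$f_t(x_+)\le\tfrac12\log(1/\alpha)\quad\Longrightarrow\quad\rho_t\le4\sqrt\alpha\le\tfrac1{144}\ \text{ and }\ s_t\ge\tfrac\eta4\sqrt{\alpha/m}.\tag{9}$$

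### C.1 Proof of Theorem 4.4

**Construction.** Let $N_3$ be the cubic B-spline with knots $-2,-1,0,1,2$, and put $\Psi(w)=N_3(w-1)+N_3(w+1)$. This function is even, $C^2$ and supported on $[-3,3]$. It satisfies $0\le\Psi\le2/3$ and $|\Psi''|\le2$, and
$$\Psi(w)=\tfrac13+w^2-\tfrac23|w|^3\ \text{ on }[-1,1],\qquad\Psi'\le-\tfrac12\ \text{ on }[\tfrac32,2].$$

Fix a nondecreasing $C^2$ activation with bounded derivatives, $|\sigma|\le1/2$, and $\sigma(u)=u$ for $|u|\le1/4$. Let $h=(210\gamma)^{2/3}\le1/12$ and
$$b_1(v)=h^2\Psi(v/h),\qquad b_2(v)=N_3(8v-6).$$
Assumption 4.1 holds with absolute bounds, and $\psi(u)=(h^2\Psi(u/h),0)$. On $[1/2,1]$ we have $b_1=0$. Choose $x_\pm$ in that interval with $b_2(x_+)=1/12$ and $b_2(x_-)=1/2$.

Only one coordinate of $a_j$ and one of $c_j$ affect these inputs, and we denote them again by $a_j,c_j$. With $w_j=a_j/(12h)$,
$$f(x_+)=\frac{h^2}{\sqrt m}\sum_jc_j\Psi(w_j),\qquad f(x_-)=\frac{h^2}{\sqrt m}\sum_jc_j\Psi(6w_j).$$
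So $x_-$ sees only units with $|w_j|<1/2$, which lie in the valley between the two peaks of $\Psi$. We show that fitting $x_+$ empties this valley.

**The update.** With $U_t(w)=\Psi(w)-\rho_t\Psi(6w)$, one step reads
$$c_j^+=c_j+h^2s_tU_t(w_j),\qquad w_j^+=w_j+\frac{s_tc_j}{144}U_t'(w_j).\tag{10}$$
Call step $t$ *tame* if $\rho_t\le1/144$ or if all $|w_j|\ge1/2$. In the second case we replace $\rho_t$ by $0$, which does not change (10). At a tame step:

- $0\le U_t\le1$ and $|U_t''|\le5/2$ everywhere, and $U_t\ge1/4$ on $[-1,1]$;
- $U_t'$ vanishes at $0,\pm1,\pm3$;
- $U_t'(w)/w\in[0,5/2]$ for $0<|w|\le1$, and $U_t'(w)/w\ge1/2$ for $0<|w|\le1/2$.

The last item follows from $\Psi'(w)/w=2(1-|w|)$, from $|6\rho_t\Psi'(6w)|\le|w|/2$, and from $U_t=\Psi$ on $|w|\ge1/2$.

**Initialization and margin.** Put $M=2\sqrt{\log m}$ and $J=\{j:c_j(0)\ge1,\ w_j(0)\in[\frac14,\frac13]\}$. Each unit lies in $J$ with probability at least $h/20$, and has $|w_j(0)|<3$ with probability at most $30h$. Since $h^3m$ is at least a large constant, $hm\ge m^{2/3}$. Gaussian and Chernoff bounds show that, with probability at least $1-4/m$,
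$$\max_j|c_j(0)|\le M,\qquad\min_j|w_j(0)|\ge m^{-2},\qquad|J|\ge\frac{hm}{40},\qquad\#\{j:|w_j(0)|<3\}\le60hm .$$
Almost surely no $w_j(0)$ equals $\pm1$ or $\pm3$. We work on this event.

For $j\in J$ we have $\Psi'(w_j)\ge3/8$ and $\Psi'(6w_j)\le-1/2$. Thus
$$\partial_{a_j}f_0(x_+)\ge\frac h{32\sqrt m},\qquad-\partial_{a_j}f_0(x_-)\ge\frac h{4\sqrt m}.$$
The normalized indicator of the coordinates $\{a_j:j\in J\}$ therefore has margin at least $h^{3/2}/(32\sqrt{40})\ge\gamma$. This proves conclusion 1.

**An invariant.** Let $\tau_t=h^2\sum_{r<t}s_r$. We claim that if all steps before $t$ are tame, then at time $t$:

(i) each $w_j$ is in its initial component of $\mathbb R\setminus\{0,\pm1,\pm3\}$;

(ii) $-M\le c_j\le M+\tau_t$ for all $j$, and $c_j\ge c_j(0)+\tau_t/4$ whenever $|w_j|<1$;

(iii) $h^3\sqrt m\,(\tau_t/480-60M)\le f_t(x_+)\le60h^3\sqrt m\,(M+\tau_t)$;

(iv) $s_t(M+\tau_t)\le1$.

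Assume (i) up to time $t$. Then (10) gives (ii). Statement (iii) follows because at most $60hm$ units contribute, and each unit in $J$ has $c_j\Psi(w_j)\ge\tau_t/12$.

For (iv), first suppose $\tau_t\le57600M$. Then (8) gives $s_t(M+\tau_t)\le57601M/\sqrt m\le1$. Otherwise $f_t(x_+)\ge h^3\sqrt m\,\tau_t/960$, and (8) gives $s_t(M+\tau_t)\le1920/(h^3m)\le1$.

If step $t$ is also tame, then by (iv) the map $w\mapsto w+s_tc_jU_t'(w)/144$ is strictly increasing. It fixes $0,\pm1,\pm3$, so (i) holds at time $t+1$. This proves the claim.

**The valley empties.** Let $t_*$ be the first time with $\tau_t\ge200M$. By (iii), (9) and induction, every $t<t_*$ satisfies
$$f_t(x_+)\le60\cdot201\,h^3\sqrt m\,M\le\tfrac12\log(1/\alpha)$$
and is a tame step. The second inequality is the assumed upper bound on $m\log m$. By (9), $t_*$ is finite.

Let $t_1$ be the first time with $\tau_t\ge8M$, so that $\tau_{t_1}\le9M$. Consider a unit with $|w_j(0)|<1$. Step $t$ multiplies $w_j$ by
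$$1+\frac{s_tc_j}{144}\cdot\frac{U_t'(w_j)}{w_j},$$
which lies in $[1/2,3/2]$ by (iv).

Before $t_1$, the logarithm of this factor is at least $-5Ms_t/144$. From $t_1$ on, (ii) gives $c_j\ge M$, so $|w_j|$ is nondecreasing. While $|w_j|\le1/2$, the logarithm of the factor is then at least $Ms_t/(4\cdot144)$. If $|w_j(t_*)|\le1/2$, summing these bounds would give
$$\log|w_j(t_*)|\ge-\frac{M^2}2+\frac{M^2}{144h^2}\Big(\frac{191}4-45\Big)>0,$$
a contradiction. So all $|w_j(t_*)|>1/2$.

**It stays empty.** A step at which all $|w_j|>1/2$ is tame. Units with $|w_j|>1$ keep that property by (i). The others have $c_j\ge M$, so their $|w_j|$ does not decrease. By induction, $f_t(x_-)=0$ for all $t\ge t_*$. ∎

### C.2 Proof of Theorem 4.5

Here constants depend on the basis. The function $\psi$ vanishes outside some interval $[-A,A]$, and $\beta:=\langle\psi(0),\psi'(0)\rangle\ne0$.

On the last knot interval only $b_p$ is nonzero, and it takes every value in some range $[0,\zeta]$ with $\zeta>0$. Choose $x_\pm$ there with
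$$b_p(x_-)=\zeta,\qquad b_p(x_+)=\lambda:=\omega/\sqrt{\log m}.$$
The constant $\omega$ is chosen small first, and the constant in the theorem is then chosen large. Only the last coordinate of $a_j$ matters, and we denote it by $a_j$.

Put $u_j=\lambda a_j$, $v_j=\lambda c_j$, $r_t=\lambda s_t$ and $\varphi(u,v)=\langle v,\psi(u)\rangle$. Then
$$f(x_+)=\frac1{\lambda\sqrt m}\sum_j\varphi(u_j,v_j),$$
and each unit obeys
$$v^+=v+r_t\big[\psi(u)-\rho_t\psi(\zeta u/\lambda)\big],\qquad u^+=u+r_t\Big\langle v,\ \psi'(u)-\frac{\rho_t\zeta}\lambda\psi'(\zeta u/\lambda)\Big\rangle.\tag{11}$$
With probability $1-O(1/m)$, all $(u_j,v_j)$ start within $O(\omega)$ of the origin.

**Margin.** Let $\chi=\psi(0)/\|\psi(0)\|^2$. Choose $\bar u\in(0,A)$ such that $\langle\chi,\psi(u)\rangle\in[3/4,5/4]$ for $|u|\le\bar u$. For small $\omega$, all initial $u_j$ lie in this range.

With probability $1-O(1/m)$, the sets $J_1=\{j:\zeta|a_j|>A\}$ and $J_2=\{j:\zeta|a_j|\le\bar u\}$ both have size $\Omega(m)$. Take the direction whose $c_j$-block is $3\sqrt m\,\chi/|J_1|$ on $J_1$ and $-\sqrt m\,\chi/|J_2|$ on $J_2$, with all other blocks zero. Its norm is $O(1)$. Its inner product with $\nabla f_0(x_+)$ is at least $1$, and with $\nabla f_0(x_-)$ at most $-3/4$. This proves conclusion 1.

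**A reference trajectory.** Consider the flow $\dot v=\psi(u)$, $\dot u=\langle v,\psi'(u)\rangle$ started at the origin. We have $u(\tau)=\beta\tau^2/2+o(\tau^2)$, so
$$\|\psi(u(\tau))\|^2=\|\psi(0)\|^2+\beta^2\tau^2+o(\tau^2).$$
Fix $\bar\tau>0$ such that $\|\psi(u(\tau))\|>\|\psi(0)\|$ on $(0,\bar\tau]$. At time $\bar\tau$,
$$\varphi\ge\int_0^{\bar\tau}\|\psi(u)\|^2\,d\tau>\|\psi(0)\|\int_0^{\bar\tau}\|\psi(u)\|\,d\tau\ge\|\psi(0)\|\,\|v\| .$$
So there are constants $\kappa>\|\psi(0)\|$ and $\Phi_0>0$ such that $\Phi(u,v):=\varphi(u,v)-\kappa\|v\|$ equals $3\Phi_0$ at time $\bar\tau$.

**All units follow it.** Let $t_*$ be the first time with $\sum_{s<t}r_s\ge\bar\tau$. As long as the earlier $\rho_s$ are at most $1$, (11) gives $\|v_j\|=O(1)$ for $t\le t_*$. Hence $f_t(x_+)=O(\sqrt m/\lambda)$.

The width hypothesis makes both this bound and $\sqrt m/\lambda$ at most $\frac12\log(1/\alpha)$. By (9) and induction, for $t<t_*$,
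$$\rho_t\le4e^{-\sqrt m/\lambda}\le\lambda^2,$$
and $t_*$ is finite.

Up to $t_*$, (11) is thus an Euler scheme for the reference flow. Its steps are at most $\lambda\le\omega$, its error in the vector field is $O(\lambda)$, and its initial error is $O(\omega)$. The field is Lipschitz where $v$ is bounded. By the discrete Grönwall inequality, every unit is within $O(\omega)$ of $(u(\bar\tau),v(\bar\tau))$ at time $t_*$. For small $\omega$, every unit then has $\Phi\ge2\Phi_0$.

**No unit returns.** Suppose all units have $\Phi\ge\Phi_0$ at times $t_*,\dots,t$. At these times $\|\psi(u_j)\|>\kappa>\|\psi(0)\|$, so $|u_j|$ exceeds a positive constant. For small $\omega$ this gives $\zeta|u_j|/\lambda>A$. Thus $f(x_-)=0$, and the $\rho_t$ terms in (11) vanish.

All values $\varphi(u_j,v_j)$ are positive, so (8) gives $r_t\le\lambda^2/\varphi(u_j,v_j)$ for every $j$. In particular $r_t\|v_j\|\le\lambda^2/\kappa$. With $g=\langle v,\psi'(u)\rangle$, Taylor's theorem gives
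$$\varphi^+\ge\varphi+r_tg^2(1-Cr_t\|v\|)+r_t\|\psi(u)\|^2-Cr_t^2|g|\ \ge\ \varphi+r_t\|\psi(u)\|^2-Cr_t^3 .$$
Since $\|v^+\|\le\|v\|+r_t\|\psi(u)\|$ and $\|\psi(u)\|>\kappa$,
$$\Phi^+\ge\Phi-Cr_t^3,\qquad\varphi^+\ge\varphi+\kappa^2r_t/2 .$$
Write $\Sigma_s=r_{t_*}+\dots+r_{s-1}$. Using $r_s\le1$ and comparing with an integral,
$$\sum_{s=t_*}^tr_s^3\le\lambda^4\sum_{s=t_*}^t\frac{r_s}{(\Phi_0+\kappa^2\Sigma_s/2)^2}\le C\lambda^4 .$$
So $\Phi\ge2\Phi_0-C\lambda^4\ge\Phi_0$ at time $t+1$. By induction, $f_t(x_-)=0$ for all $t\ge t_*$. ∎

## D Proofs for Generalization

**Lemma D.1.** *Suppose the points $\Xi_t$ do not depend on $S$, and the hypotheses of Lemma B.1 hold for almost every $S\sim P^n$. Then for $t\le T$,*
$$\mathbb E_S\big[L(\Theta_t)-L_S(\Theta_t)\big]\le\frac{32G^2\Lambda}{\gamma^2n}.$$

*Proof.* Replace the $i$-th example by an independent copy, and mark the resulting run by primes. Let $\Delta_t=\Theta_t-\Theta_t'$. The segment between the two iterates lies in $\Xi_t+\mathcal W$, so (2) holds on it.

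For $k\ne i$, let $u_k,u_k'$ be the values of $y_kf(x_k)$ at the endpoints, and let $g_k,g_k'$ be its gradients there. Let $\bar g_k$ be the average of its gradient over the segment. Then
$$u_k-u_k'=\langle\bar g_k,\Delta_t\rangle,\qquad\|g_k-\bar g_k\|,\ \|g_k'-\bar g_k\|\le\tfrac H2\|\Delta_t\| .$$
By the mean value theorem for $\ell'$, there is $\beta_k\in[0,1/4]$ with
$$\ell'(u_k)g_k-\ell'(u_k')g_k'=\beta_k\bar g_k\bar g_k^\top\Delta_t+E_k,\qquad\|E_k\|\le\tfrac H2\big(q(u_k)+q(u_k')\big)\|\Delta_t\| .$$
The matrix $I-\frac\eta n\sum_{k\ne i}\beta_k\bar g_k\bar g_k^\top$ has norm at most $1$. Let $q_{i,t}$ and $q_{i,t}'$ be the values of $q$ on the $i$-th example in the two runs. Then
$$\|\Delta_{t+1}\|\le\Big(1+\frac{\eta H}2(Q_t+Q_t')\Big)\|\Delta_t\|+\frac{\eta G}n(q_{i,t}+q_{i,t}').$$
By Lemma B.1, the product of the expansion factors is at most $\exp(8H\Lambda/\gamma^2)\le2$. Hence
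$$\|\Delta_t\|\le\frac{2\eta G}n\sum_{s<T}(q_{i,s}+q_{i,s}').$$

The variables $q_{i,s}$ and $q'_{i,s}$ have the same law. So by Lemma B.1 the average of $\mathbb E\|\Delta_t\|$ over $i$ is at most $32G\Lambda/(\gamma^2n)$. The expected gap is the average over $i$ of
$$\mathbb E\big[\ell(y_if_{\Theta_t'}(x_i))-\ell(y_if_{\Theta_t}(x_i))\big]\le G\,\mathbb E\|\Delta_t\| .\qquad∎$$

**Proof of Theorem 4.6.** Add Lemma D.1, with $\Xi_t=\Theta_0$, to Theorem 4.3(a). ∎

**Proof of Proposition 4.7.** Let $d=\lceil16\log N\rceil$. By Hoeffding's inequality for random sign vectors, there are unit vectors $x_1,\dots,x_N\in\mathbb R^d$ with $|\langle x_i,x_k\rangle|\le1/2$ for $i\ne k$. Take
$$p=1,\qquad b_1(v)=v,\qquad\sigma(u)=d^{-2}\sin(du),\qquad\gamma=(4Nd^3)^{-1/2}.$$
The Gram matrix of the first-layer gradients is $d^{-3}\Gamma$, where
$$\Gamma_{ik}=\frac{\langle x_i,x_k\rangle}m\sum_jc_j^2\cos\big(\sqrt d\langle a_j,x_i\rangle\big)\cos\big(\sqrt d\langle a_j,x_k\rangle\big).$$
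We have $\mathbb E\Gamma_{ii}\ge1/2$, and $|\mathbb E\Gamma_{ik}|\le e^{-d/2}\le N^{-8}$ for $i\ne k$. So $\mathbb E\Gamma\succeq\frac38I$. Also
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le3N^2/m\le3/(16d^6).$$
Hence $\Gamma\succeq I/4$ with probability at least $1-12/d^6\ge0.99$. On this event every labeling has a linear interpolant of norm at most $1/\gamma$ in the tangent features. So every labeling has margin $\gamma$.

Give mass $1/n$ to each of $x_2,\dots,x_N$ and the rest to $x_1$, and draw the labeling uniformly. Each $x_i$ with $i\ge2$ is absent from $S$ with probability at least $1/4$. Its label is then independent of the learner's output, so its expected loss is at least $\log2$ by convexity. The average risk is therefore at least
$$\frac{(N-1)\log2}{4n}\asymp\frac1{\gamma^2n\log^3(1/\gamma)}.\qquad∎$$

## E Proofs for DP-GD

**Proof of Theorem 4.8.** *Privacy.* The clipped average has sensitivity $2G/n$. By the Gaussian mechanism and adaptive composition [14], the algorithm is $(r,r\varrho)$-Rényi private for every $r>1$, where
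$$\varrho=\frac{2G^2T}{n^2\nu^2}=\frac{\epsilon^2}{16\log(1/\delta)}.$$
This implies $\big(r\varrho+\frac{\log(1/\delta)}{r-1},\delta\big)$-privacy [14]. Optimizing over $r$ gives the privacy parameter $\varrho+2\sqrt{\varrho\log(1/\delta)}\le\epsilon$.

*Utility.* Let $Z_t=-\eta\sum_{r<t}\xi_r$ and $\Xi_t=\Theta_0+Z_t$. These points do not depend on $S$. The entries of $Z_t$ have standard deviation at most
$$s=\eta\nu\sqrt T\lesssim\frac\gamma{C_1\sqrt{\log(n/\delta)}}.$$
Apply Lemma A.1 with $\delta'=\delta/(4n)$ in place of $\delta$. Since $T\le n$, all the $\Xi_t$ are regular with probability at least $1-\delta/2$.

Fix a regular $\Theta_0=(a,c)$. The gradient formulas and the bound $\|z(x)-z(0)\|\le B/\sqrt d$ give, for every $\|x\|\le1$,
$$\|\nabla f_{\Theta_0+Z}(x)-\nabla f_{\Theta_0}(x)\|^2\le\frac Cm\sum_j\Big[\|Z_j^c\|^2+(1+\|c_j\|^2)\Big(\langle Z_j^a,z(0)\rangle^2+\frac{\|Z_j^a\|^2}d\Big)\Big].$$
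Here $Z_j^a$ and $Z_j^c$ are the two blocks of unit $j$. The right side does not depend on $x$. At $Z=Z_t$ it is a nonnegative quadratic form in a Gaussian vector, with mean at most $Cs^2$. By Gaussian concentration it is at most $Cs^2\log(1/\delta')\le\gamma^2/4$ with probability at least $1-\delta'$.

So with total probability at least $1-\delta$, all $\Xi_t$ are regular, and every separator with margin $\gamma$ at $\Theta_0$ has margin $\gamma/2$ at every $\Xi_t$. Lemmas B.1 and D.1 then apply to the unclipped recursion, with margin $\gamma/2$ and $\Lambda\asymp\log(n/\delta)$. By (2) its per-example gradients have norm at most $G$, so it coincides with DP-GD. Therefore
$$\frac1T\sum_{t<T}\mathbb E_SL(\Theta_t)\lesssim\frac{\log^2(n/\delta)}{\gamma^2T}+\frac{\log(n/\delta)}{\gamma^2n}\lesssim\frac{\log^3(n/\delta)}{\gamma^3n\epsilon}.\qquad∎$$
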